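\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\dm}{\,\mathrm{d}\mu}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Robust Hypothesis Testing with $\alpha$-Divergence:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of G\"ul and Zoubir on the minimax robust test between two $\alpha$-divergence balls. Neither a minimax theorem nor Lagrange multipliers are used. The saddle value condition is obtained from two algebraic identities and the fact that a convex function lies above its tangents. Uniqueness is proved for the least favorable densities and for the decision rule, including its randomization. The design equations, whose solvability was taken for granted in the original proof, are shown to have exactly one admissible solution. All orders $\alpha\notin\{0,1\}$ and all positive priors are covered, under a separation condition that is also necessary. For unequal priors, one constant in the original statement is corrected.
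\end{abstract}

\section{Introduction}
A detector that is tuned to two nominal densities may perform poorly when the data follow slightly different laws. In minimax robust detection, each nominal density is therefore replaced by a neighborhood, and the largest error probability over the two neighborhoods is minimized. The design is complete once a saddle point is known, i.e., a decision rule and a pair of least favorable densities (LFDs) that are best responses to each other. A survey can be found in \cite{survey}.

Huber found such a saddle point for contamination and total variation neighborhoods \cite{huber}. Levy treated relative entropy balls, assuming symmetric nominal densities, a monotone likelihood ratio, equal radii and equal priors \cite{levy}. He checked a candidate against the Karush-Kuhn-Tucker (KKT) conditions and determined its single parameter by a monotonicity argument. G\"ul and Zoubir dropped symmetry and monotonicity in \cite{gzkl}, and passed to the $\alpha$-divergence and general priors in \cite[Theorem III.1]{gz}. The latter theorem is the subject of this paper.

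The argument in \cite{gz} starts from the theorems of Sion and Tychonoff. Two Lagrangians are then differentiated, their four multipliers are exchanged for four other constants, and these are reduced to two thresholds in two appendices. It is not shown that the resulting equations can be solved. Fau\ss, Zoubir and Poor later gave a brief KKT derivation of the shape of the LFDs for general $f$-divergences \cite{fzp}, in which a saddle point is assumed to be given. Recent work on the asymptotic problem also relies on Sion's theorem and the KKT conditions \cite{gul26}.

In this paper, the three branches of the solution are merged by clipping the nominal likelihood ratio. The whole derivation of \cite{gz} is then replaced by two identities and one inequality. Two further short steps supply what that derivation leaves open: the uniqueness of the rule on the region where it randomizes, and the existence of the parameters. Apart from elementary convexity and integration theory, the only tool is Brouwer's theorem in three dimensions, and it is needed only for existence. The statement proved is that of \cite{gz}, with its implicit hypotheses spelled out and with one correction. The closed form given there for a constant $k$ is valid for equal priors but false in general, and it is replaced by the normalization equation from which it was derived.

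Several ingredients are borrowed. The formulas for the test are those of \cite{gz}, and the strategy of verifying a candidate is that of \cite{huber,levy}. Relation \eqref{slope} below is the stationarity condition of \cite{levy,gz,fzp}, whose sufficiency is a standard convexity argument. The power means in the existence step are Amari's $\alpha$-mixtures \cite{amari}, which also occur in \cite{gz}. Brouwer's theorem is applied as in the usual proof of the Poincar\'e-Miranda theorem \cite{miranda}. The contribution is the direct check of \eqref{slope}, the uniqueness argument for the rule, and a choice of coordinates in which existence follows from evident boundary signs.

The paper is arranged as follows. Section~\ref{sec2} sets up the problem. Section~\ref{sec3} contains the theorem, its proof, the reduction to two parameters and the range of the radii. Section~\ref{sec4} gives examples that explain the form of the statement, and Section~\ref{sec5} concludes.

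\section{Problem Formulation}\label{sec2}
\subsection{Background}
Let $f_0$ and $f_1$ be positive probability densities on a measure space $(\Omega,\mathscr{A},\mu)$, and let $l=f_1/f_0$. Positivity is implicit in \cite{gz}, where the LFDs are required to be positive and are bounded multiples of the nominals. Relations between functions, including uniqueness, are understood $\mu$-almost everywhere.

Fix $\alpha\in\mathbb{R}\setminus\{0,1\}$ and write $\beta=\alpha-1$. The $\alpha$-divergence of a density $g$ from a positive density $f$ is
\begin{equation}\label{div}
D(g,f)=\frac{1-\int g^\alpha f^{1-\alpha}\dm}{\alpha(1-\alpha)}=\int\phi(g/f)f\dm,
\end{equation}
where
\begin{equation*}
\phi(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha\beta},\qquad \phi'(u)=\frac{u^\beta-1}{\beta}.
\end{equation*}
The function $u^\beta/\beta$ is strictly increasing for either sign of $\beta$, and $\phi(1)=\phi'(1)=0$. Hence $\phi$ is strictly convex and nonnegative. Under the hypothesis $\mathcal{H}_i$, $i\in\{0,1\}$, the density of the observation lies in
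\begin{equation*}
\G_i=\{g:D(g,f_i)\le\epsilon_i\},\qquad \epsilon_i>0.
\end{equation*}
It makes no difference whether the members of $\G_i$ are required to be positive, since all densities constructed in the proof are.

\subsection{Saddle value specification}
A decision rule is a measurable function $\delta:\Omega\to[0,1]$. With $\rho=P(\mathcal{H}_0)/P(\mathcal{H}_1)\in(0,\infty)$, its error probability is
\begin{align}
P_E(\delta,g_0,g_1)&=P(\mathcal{H}_0)\!\int\!\delta g_0\dm+P(\mathcal{H}_1)\!\int\!(1-\delta)g_1\dm\nonumber\\
&=P(\mathcal{H}_1)\Big(1+\int\delta\,(\rho g_0-g_1)\dm\Big).\label{pe}
\end{align}
A triple $(\hat\delta,\hat g_0,\hat g_1)$ with $\hat g_i\in\G_i$ is a saddle point if
\begin{equation}\label{saddle}
P_E(\hat\delta,g_0,g_1)\le P_E(\hat\delta,\hat g_0,\hat g_1)\le P_E(\delta,\hat g_0,\hat g_1)
\end{equation}
for all rules $\delta$ and all $g_i\in\G_i$. This is the coupled maximization and minimization problem of \cite{gz}. It implies that $\min\max P_E=\max\min P_E$.

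\subsection{Problem definition}
The task is to find all solutions of \eqref{saddle}. The two balls have to be separated in the following sense.
\begin{assumption}\label{sep}
No pair $(g_0,g_1)\in\G_0\times\G_1$ satisfies $g_1\le\rho g_0$ almost everywhere, and no pair satisfies $g_1\ge\rho g_0$ almost everywhere.
\end{assumption}
For $\rho=1$ this says that $\G_0\cap\G_1=\emptyset$, which is the precondition in \cite[Section III-C]{gz}. For every $\rho$ it is necessary for the conclusion of the theorem, see Section~\ref{limit}.

\section{Robust Detection with $\alpha$-Divergence}\label{sec3}
Parameters $(l_l,l_u,k)$ are called \emph{admissible} if
\begin{equation*}
0<l_l\le1\le l_u<\infty,\qquad l_l/l_u<k<1.
\end{equation*}
The range of $k$ corresponds to the positivity of the multipliers $\lambda_0,\lambda_1$ in \cite{gz}. For such parameters, let
\begin{align}
L&=\min\{\max\{l/\rho,\,l_l\},\,l_u\},\label{clip}\\
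N&=l_l^\beta-(kl_u)^\beta+(k^\beta-1)L^\beta,\nonumber\\
\Psi&=\big(k^\beta(l_l^\beta-l_u^\beta)/N\big)^{1/\beta},\qquad z=\int\Psi f_1\dm.\nonumber
\end{align}
The clipped ratio $L$ equals $l_l$, $l/\rho$ and $l_u$, respectively, on
\begin{gather*}
\I_1=\{l<\rho l_l\},\qquad \I_2=\{\rho l_l\le l\le\rho l_u\},\\
\I_3=\{l>\rho l_u\}.
\end{gather*}

\begin{thm}\label{main}
Under Assumption~\ref{sep}, the equations
\begin{align}
\int L\Psi f_0\dm&=z,\label{norm}\\
z^{-\alpha}\int(L\Psi)^\alpha f_0\dm&=1-\alpha(1-\alpha)\epsilon_0,\label{rad0}\\
z^{-\alpha}\int\Psi^\alpha f_1\dm&=1-\alpha(1-\alpha)\epsilon_1\label{rad1}
\end{align}
have exactly one admissible solution. For this solution,
\begin{equation}\label{sol}
\hat g_0=\frac{L\Psi}{z}f_0,\qquad \hat g_1=\frac{\Psi}{z}f_1,\qquad \hat\delta=\frac{l_l^\beta-L^\beta}{N}
\end{equation}
form the unique saddle point, and the robust likelihood ratio is
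\begin{equation}\label{lr}
\hat l=\frac{\hat g_1}{\hat g_0}=\frac{l}{L}=
\begin{cases}l/l_l&\text{on }\I_1,\\ \rho&\text{on }\I_2,\\ l/l_u&\text{on }\I_3.\end{cases}
\end{equation}
\end{thm}

On $\I_1$ one has $(\Psi,\hat\delta)=(1,0)$, and on $\I_3$ one has $(\Psi,\hat\delta)=(k,1)$. On $\I_2$, the factors $L\Psi/z$ and $\Psi/z$ are the functions $\Phi_0$ and $\Phi_1$ of \cite{gz}. Thus \eqref{sol} and \eqref{lr} are the piecewise formulas of that paper, and \eqref{rad0} and \eqref{rad1} are its two design equations. Equation \eqref{norm} determines $k$ from $l_l$ and $l_u$, see Section~\ref{two}.

\subsection{Proof of the theorem}
The proof has three stages. Any admissible solution is first shown to give a saddle point. It is then shown that there is no other saddle point and no other admissible solution. Finally, a solution is shown to exist.

\subsubsection{Verification step}
For admissible parameters, define $p:\Omega\to[0,1]$ by $L^\beta=(1-p)l_l^\beta+p\,l_u^\beta$. Then $N=(l_l^\beta-l_u^\beta)(p+k^\beta(1-p))$, so that
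\begin{gather}
\Psi^{-\beta}=1-p+pk^{-\beta},\label{mean}\\
k^\beta\hat\delta=p\,\Psi^\beta,\qquad 1-\hat\delta=(1-p)\Psi^\beta.\label{weights}
\end{gather}
In particular, all quantities are well defined, $k\le\Psi\le1$ and $0\le\hat\delta\le1$. Adding the two equations in \eqref{weights}, first as they stand and then with the weights $l_u^\beta$ and $l_l^\beta$, gives
\begin{equation}\label{key}
\begin{aligned}
\Psi^\beta&=(1-\hat\delta)+k^\beta\hat\delta,\\
(L\Psi)^\beta&=l_l^\beta(1-\hat\delta)+(kl_u)^\beta\hat\delta.
\end{aligned}
\end{equation}
Put $\hat\delta_0=\hat\delta$ and $\hat\delta_1=1-\hat\delta$. By \eqref{key}, there are constants $A_i,B_i$ with
\begin{equation}\label{slope}
\phi'(\hat g_i/f_i)=A_i+B_i\hat\delta_i.
\end{equation}
Here $B_0=((kl_u)^\beta-l_l^\beta)/(\beta z^\beta)$ and $B_1=(1-k^\beta)/(\beta z^\beta)$ are positive, because $l_l<kl_u$ and $k<1$.

Now let \eqref{norm}--\eqref{rad1} hold. They state that the $\hat g_i$ are densities with $D(\hat g_i,f_i)=\epsilon_i$. Since $\phi$ lies above its tangents, every $g_i\in\G_i$ satisfies
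\begin{align}
0&\ge D(g_i,f_i)-D(\hat g_i,f_i)\nonumber\\
&\ge\int\phi'(\hat g_i/f_i)(g_i-\hat g_i)\dm
=B_i\int\hat\delta_i(g_i-\hat g_i)\dm.\label{tangent}
\end{align}
This proves the left inequality in \eqref{saddle}. By strict convexity, it is strict unless $(g_0,g_1)=(\hat g_0,\hat g_1)$.

Formula \eqref{lr} is immediate from \eqref{sol}. It shows that $\rho\hat g_0-\hat g_1$ is positive on $\I_1$, zero on $\I_2$ and negative on $\I_3$. By \eqref{pe}, a rule minimizes $P_E(\cdot,\hat g_0,\hat g_1)$ exactly when it is $0$ on $\I_1$ and $1$ on $\I_3$. As $\hat\delta$ is such a rule, \eqref{saddle} holds.

\subsubsection{Uniqueness step}
Write $\hat g=(\hat g_0,\hat g_1)$, and let $(\delta,g)$ be any saddle point. Then
\begin{equation*}
P_E(\hat\delta,\hat g)\le P_E(\delta,\hat g)\le P_E(\delta,g)\le P_E(\hat\delta,g),
\end{equation*}
so $g=\hat g$ by the strictness noted above. Consequently $\delta=\hat\delta$ on $\I_1$ and on $\I_3$. Both sets have positive measure, by Assumption~\ref{sep} applied to $\hat g$.

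It remains to treat $\I_2$. Let $\E$ denote expectation under $f_0$, and let $\sigma^2>0$ be the variance of $\hat\delta$. Linear regression gives $\delta=a+b\hat\delta+h$, with $h$ bounded and $\E[h]=\E[h\hat\delta]=0$. For $\eta>0$, put $v=h-\eta(\hat\delta-\E[\hat\delta])$. The ratio $\hat g_0/f_0$ is bounded away from $0$ and $\infty$. Hence $\hat g_0+\tau vf_0$ is a positive density for small $\tau$, and by \eqref{slope},
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}\tau}D(\hat g_0+\tau vf_0,f_0)\Big|_{\tau=0}=B_0\E[\hat\delta v]=-\eta B_0\sigma^2<0.
\end{equation*}
This density therefore lies in $\G_0$ for small $\tau>0$. Since $\hat g_0$ maximizes $\int\delta g_0\dm$ over $\G_0$,
\begin{equation*}
0\ge\E[\delta v]=\E[h^2]-\eta b\sigma^2.
\end{equation*}
Letting $\eta\to0$ yields $h=0$. The values on $\I_1$ and $\I_3$ then give $a=0$ and $b=1$, i.e., $\delta=\hat\delta$.

The saddle point determines the parameters: $l_l$ and $l_u$ are the essential infimum and supremum of $l/\hat l$, and $k$ is the ratio of the essential infimum to the essential supremum of $\hat g_1/f_1$. So there is at most one admissible solution.

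\subsubsection{Existence step}
The constant $k$ is traded for a weight $\theta$. For $(l_l,l_u,\theta)$ in the compact set $K=[0,1]\times[1,\infty]\times[0,1]$, define $L$ by \eqref{clip} and let
\begin{align*}
q_0&=(1-\theta+\theta L^{-\beta})^{-1/\beta},\\
q_1&=q_0/L=((1-\theta)L^\beta+\theta)^{-1/\beta},\\
z_i&=\int q_if_i\dm,\quad g_i=\frac{q_if_i}{z_i},\quad d_i=\frac{D(g_i,f_i)}{\epsilon_i}.
\end{align*}
The power mean $q_0$ lies between $1$ and $L$, and $q_1$ lies between $1$ and $1/L$. Since $L$ lies between $1$ and $l/\rho$,
\begin{equation*}
0<q_0f_0\le f_0+f_1/\rho,\qquad 0<q_1f_1\le f_1+\rho f_0.
\end{equation*}
By dominated convergence, $z_i$ is continuous on $K$, and hence so is $g_i(y)$ for each $y$. A point with $z_0=z_1$ and $d_0=d_1=1$ is sought.

Fix $n\in\mathbb{N}$. For $w=(s,\theta,t)$ in the box $[0,1]^2\times[0,n]$, set
\begin{gather*}
l_l=e^{-st},\qquad l_u=e^{(1-s)t},\\
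V(w)=(z_0-z_1,\ d_1-d_0,\ 1-d_0).
\end{gather*}
On the box, $e^{-n}\le q_i\le e^n$, so $V$ is continuous. Let $\Pi$ clip each coordinate to its interval. By Brouwer's theorem \cite{brouwer}, every continuous map of a compact box into itself has a fixed point. Let $w$ be a fixed point of $w\mapsto\Pi(w+V(w))$. A component of $V(w)$ can be negative only if that coordinate of $w$ is at its lower end, and positive only if it is at its upper end. The ends are checked as follows.
\begin{itemize}
\item If $s=0$, then $L\ge1$ and $z_0\ge1\ge z_1$. If $s=1$, these inequalities are reversed. Hence $z_0=z_1$ at $w$.
\item If $\theta=0$, then $q_0=1$ and $d_0=0$. If $\theta=1$, then $q_1=1$ and $d_1=0$. Hence $d_0=d_1$ at $w$.
\item If $t=0$, then $L=1$ and $d_0=0$. Hence $d_0\le1$ at $w$, with equality unless $t=n$.
\end{itemize}

Suppose that $t=n$ for every $n$. Then $l_l/l_u=e^{-n}$, so a subsequence of the points $(l_l,l_u,\theta)$ converges in $K$ to a point with $l_l=0$ or $l_u=\infty$. At this point $g_i\in\G_i$, by Fatou's lemma in \eqref{div}. Also $z_0=z_1$, so that $g_1/g_0=l/L$. But $l/L\ge\rho$ everywhere if $l_l=0$, and $l/L\le\rho$ everywhere if $l_u=\infty$. This contradicts Assumption~\ref{sep}.

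Thus, for some $n$, the fixed point has $z_0=z_1$ and $d_0=d_1=1$. The list above then forces $0<\theta<1$ and $l_l<l_u$. As functions of $L$, $q_1$ is strictly decreasing and $q_0=Lq_1$ is strictly increasing, so $k=q_1(l_u)/q_1(l_l)$ lies in $(l_l/l_u,1)$. Both $(q_1/q_1(l_l))^{-\beta}$ and, by \eqref{mean}, $\Psi^{-\beta}$ are affine in $L^\beta$, and they agree at $L=l_l$ and $L=l_u$. Therefore $q_1=q_1(l_l)\Psi$. Now $z_0=z_1$ is \eqref{norm}, whence $g_i=\hat g_i$, and $d_0=d_1=1$ gives \eqref{rad0} and \eqref{rad1}. This completes the proof.\hfill$\square$

\subsection{Reduction to two parameters}\label{two}
Split over the three regions, \eqref{norm} reads
\begin{multline}\label{keq}
\int_{\I_1}(l-l_l)f_0\dm+\Big(1-\frac1\rho\Big)\int_{\I_2}\Psi f_1\dm\\
+k\int_{\I_3}(l-l_u)f_0\dm=0.
\end{multline}
Fix $l_l<l_u$ such that $\I_1$ and $\I_3$ have positive measure, as they do at the solution. By \eqref{mean}, $\Psi$ is nondecreasing and $\Psi/k$ is nonincreasing in $k>0$. If $\rho\ge1$, the last integral is positive, and the left side of \eqref{keq} is strictly increasing in $k$. If $\rho\le1$, the first integral is negative, and the left side divided by $k$ is strictly increasing. In both cases there is at most one positive root $k=k(l_l,l_u)$. The design thus consists of the two equations \eqref{rad0} and \eqref{rad1} in $l_l$ and $l_u$, as asserted in \cite{gz}.

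For $\rho=1$ the root is
\begin{equation}\label{kold}
k=\frac{\int_{\I_1}(l-l_l)f_0\dm}{\int_{\I_3}(l_u-l)f_0\dm}.
\end{equation}
In \cite{gz}, this expression is stated for all $\rho$. It omits the middle term of \eqref{keq} and leads to
\begin{equation*}
\int\hat g_0\dm=1-\Big(1-\frac1\rho\Big)\int_{\I_2}\hat g_1\dm.
\end{equation*}
If $\rho=1$ or $\mu(\I_2)=0$, then \eqref{kold} is equivalent to \eqref{norm}. In all other cases it fails to make $\hat g_0$ a density.

\subsection{Limiting robustness parameters}\label{limit}
The conclusion of Theorem~\ref{main} holds for exactly those radii that satisfy Assumption~\ref{sep}. Indeed, let some pair in $\G_0\times\G_1$ satisfy $g_1\le\rho g_0$. By \eqref{pe}, it forms a saddle point with the constant rule $0$. If $g_1\ge\rho g_0$, the same is true of the constant rule $1$. The rule $\hat\delta$ of an admissible solution is never constant, since \eqref{key} would then give $\hat g_1=f_1$, contrary to \eqref{rad1}. So \eqref{sol} cannot be the unique saddle point.

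\section{Examples}\label{sec4}
Three examples show that the correction, the range of $k$ and a condition on the supports are all needed. In each of them $\alpha=2$ and $\mu$ is the counting measure.

\emph{Unequal priors.} Let $\rho=2$, $f_0=(11,2,2)/15$, $f_1=(1,4,10)/15$, $\epsilon_0=19/432$ and $\epsilon_1=7/216$. The admissible solution is $(l_l,l_u,k)=(1/2,2,1/2)$. It gives $\Psi=(1,3/4,1/2)$, $z=3/5$ and
\begin{equation*}
\hat g_0=\frac{(11,3,4)}{18},\quad \hat g_1=\frac{(1,3,5)}{9},\quad \hat\delta=(0,\tfrac12,1).
\end{equation*}
Formula \eqref{kold} would give $k=3/4$.

\emph{Inadmissible roots.} Let $\rho=1$, $f_0=(9,1)/10$, $f_1=(1,1)/2$, $\epsilon_0=2/9$ and $\epsilon_1=1/50$. The admissible solution is $(35/54,15/4,2/3)$, with $\hat g_1=(3,2)/5$. Equations \eqref{norm}--\eqref{rad1} also have the root $(35/36,5/2,3/2)$, for which $k>1$. It gives the same rule $(0,1)$ and the density $(2,3)/5$, which is not least favorable.

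\emph{Nominals with zeros.} Let $\rho=1$, $f_0=(1,1,0)/2$, $f_1=(0,1,1)/2$ and $\epsilon_0=\epsilon_1=1/50$, with $D$ given by the first expression in \eqref{div}. The densities $(2,3,0)/5$ and $(0,3,2)/5$ form a saddle point with every rule $(0,c,1)$, $0\le c\le1$. Uniqueness therefore fails.

Nevertheless, an admissible solution gives a saddle point for arbitrary nominals, with $l=\infty$ on $\{f_0=0\}$. For $\alpha>1$, the members of $\G_i$ vanish where $f_i$ does. For $\alpha<1$, mass on $\{f_i=0\}$ enters $D$ with the coefficient $1/(1-\alpha)$, which exceeds every value of $\phi'$. In both cases \eqref{tangent} remains valid. Moreover, $\rho\hat g_0-\hat g_1=\Psi(\rho Lf_0-f_1)/z$ is nonnegative on $\I_1$, zero on $\I_2$ and nonpositive on $\I_3$, so $\hat\delta$ is still a best response.

\section{Conclusion}\label{sec5}
The minimax robust test for $\alpha$-divergence balls was established without a minimax theorem and without multipliers. Its optimality rests on the fact that $(\hat g_i/f_i)^{\alpha-1}$ is affine in the decision rule. The same fact yields the uniqueness of the LFDs and of the rule. The design equations were solved by inspecting the faces of a three-dimensional box, for all positive radii at which the theorem can hold, and the normalization for unequal priors was corrected.

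\end{document}
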